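\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\def\x{{\sf x}}
\def\y{{\sf y}}
\def\cA{{\cal A}}
\def\cI{{\cal I}}
\def\cF{{\cal F}}
\def\cT{{\cal T}}
\def\corr{{\rm corr}}
\def\sgn{\mathop{\rm sgn}}
\def\dist{{\rm dist}}
\def\Resid{{\rm Resid}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Iterative Threshold Screening Can Select Half of the Noise Variables under Weak Equicorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative threshold screening admits every predictor whose correlation with the current residual is large, refits, and repeats. Cheng, Huang and Huang calibrate the threshold so that one pass admits about $\lambda$ inactive predictors on average. We ask whether this control survives the iteration. We study their Basic Algorithm, with its normal approximation threshold, for normal data with $3n\le p\le n^{O(1)}$. The active set is fixed, possibly empty, and marginally detectable, and the inactive predictors are independent of it and of the response. If the correlations among inactive predictors are $o(1/\log p)$, the final number $N$ of false selections is asymptotically Poisson. If they all equal $\rho$ and $2\rho\log p\to\theta\in(0,\infty)$, then $N$ either stays bounded or equals $(1/2+o(1))p$. The second outcome has limiting probability $\psi>0$ for every $\lambda>0$, and it takes $\log^*p+O_P(1)$ rounds. If we then let $\lambda\to\infty$ with $\lambda\theta\to g\in(0,\infty)$, the probability $\psi$ tends to $0$ for $g<8$ and to $1$ for $g>8$. For fixed $\rho\in(0,0.7]$, the mean of $N$ grows at least as a power of $p$. At $\rho=0.05$, the value in the original simulations, it eventually exceeds $p^{0.98}$.
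\end{abstract}

\section{Introduction}
When a regression has far more predictors than observations, the analysis usually begins with a screening step. This step should keep the influential predictors and return a short list. In this article we study the length of the list for an iterative screening method. The model is
\begin{equation}\label{eq:model}
\y=\sum_{j=1}^p\beta_j\x_j+\varepsilon ,
\end{equation}
with $n$ independent observations and only a few nonzero coefficients.

Sure independence screening (SIS) of Fan and Lv~\cite{fanlv} ranks the predictors by their correlation with the response. Its iterative version, ISIS, applies the ranking repeatedly to residuals. Zhang, Jiang and Lan~\cite{zjl} prove sure screening for such iterations when the number of predictors admitted in each round is prescribed. Other methods let a threshold decide this number. Examples are stagewise orthogonal matching pursuit~\cite{stomp}, the multiple testing procedure of Chudik, Kapetanios and Pesaran~\cite{ocmt}, and the Basic Algorithm of Cheng, Huang and Huang~\cite{chh}. The threshold in~\cite{chh} is modelled on the $1-\alpha$ quantile of the largest correlation produced by $p$ independent noise variables. Theorem~2 there bounds the number of false selections, asymptotically, by a Poisson variable with mean $\lambda=-\log(1-\alpha)$.

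That theorem concerns a single pass, as do the Poisson limits in~\cite{hr,fhr}. Its proof takes the inactive predictors to be mutually independent, but by linearity its bound on the mean holds under any dependence among them. The algorithm, however, goes on to regress on its own false selections. It is natural to ask what happens next, particularly for the design $\Sigma_3$ of~\cite{chh}. In that design the inactive predictors are independent of the response and have a small common correlation, $0.05$.

The answer is that a few false selections can start a cascade. Regressing on several noise variables of the same sign over-corrects for their common factor. The next round then admits exponentially more variables of the opposite sign, which over-correct in turn. Under the assumptions of Subsection~\ref{sec:setup}, we prove the following about the final number $N$ of false selections.
\begin{enumerate}
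\item If the correlations among inactive predictors are $o(1/\log p)$, then $N$ has a Poisson limit (Subsection~\ref{sec:weak}).
\item If they have a common value $\rho$ with $2\rho\log p\to\theta\in(0,\infty)$, we find the limit law of $N$ (Subsection~\ref{sec:critical}). With probability tending to some $\psi\in(0,1)$, the algorithm returns asymptotically half of all the predictors. Otherwise $N$ stays bounded. This is our main result.
\item For large $\lambda$ and small $\theta$, the limit $\psi$ has a sharp transition from $0$ to $1$ at $\lambda\theta=8$ (Subsection~\ref{sec:eight}).
\item For fixed $\rho\in(0,0.7]$, we have $N=0$ with probability tending to one, yet $EN$ grows at least as a power of $p$ (Subsection~\ref{sec:fixed}).
\end{enumerate}
Earlier analyses of sequential procedures locate the first false selection~\cite{su}, or give conditions under which noise variables are kept out~\cite{ocmt,bmt}. We know of no earlier description of this cascade or of its limit law.

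Section~\ref{sec:results} describes the algorithm and states the results. Section~\ref{sec:conclusion} discusses their scope, and Section~\ref{sec:proof} contains all proofs.

\section{Method and results}\label{sec:results}
\subsection{The algorithm and the assumptions}\label{sec:setup}
Let $\cA=\{j:\beta_j\ne0\}$, $\cI=\{j:\beta_j=0\}$ and $\kappa=|\cA|$. Let $Y$ and $X_j$ be the observation vectors of $\y$ and $\x_j$. We write $\corr$ for sample correlation, and $\Resid(Y,S)$ for the residual from regressing $Y$ on an intercept and the predictors in $S$. Fix $\alpha\in(0,1)$ and put
\[
c(m)=\Phi^{-1}\Big(1-\tfrac12\big[1-(1-\alpha)^{1/m}\big]\Big),\qquad z=c(p),\qquad \lambda=-\log(1-\alpha),
\]
where $\Phi$ is the standard normal CDF. Then $p(1-\Phi(z))\to\lambda/2$ and $z^2\sim2\log p$. We use the normal approximation threshold, which is the choice made in~\cite{chh} for $n\ge200$.

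\noindent\rule{\textwidth}{1pt}
{\bf Basic Algorithm~\cite{chh}.} Start with $S=\emptyset$ and repeat the following round.
\begin{enumerate}\itemsep=0pt
\renewcommand{\labelenumi}{(\theenumi)}
\item Find all $j\notin S$ with $\sqrt n\,|\corr(\Resid(Y,S),X_j)|>c(p-|S|)$, and add them to $S$.
\item If nothing was added, or if $\Resid(Y,S)=0$, stop and return $S$.
\end{enumerate}
\rule{\textwidth}{1pt}

Let $N$ be the number of inactive predictors returned. The following conditions are assumed throughout, and limits are taken as $n\to\infty$ unless stated otherwise.
\begin{itemize}
\item {\sf Dimension.} $3n\le p\le n^d$ for a constant $d$.
\item {\sf Active predictors.} The number $\kappa\ge0$ is fixed. The vector $(\y,\x_\cA)$ has a fixed nonsingular centered normal law, $\varepsilon$ is independent of $\x_\cA$, and every active predictor has nonzero correlation with $\y$.
\item {\sf Inactive predictors.} The vector $\x_\cI$ is $N(0,\Sigma)$, where $\Sigma$ is a correlation matrix that may depend on $n$. It is independent of $(\y,\x_\cA)$.
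\end{itemize}
The simulation designs $\Sigma_1$ and $\Sigma_3$ of~\cite{chh} satisfy these conditions once the coefficients are fixed. Put $\tau={\rm sd}(\varepsilon)/{\rm sd}(\y)$. Thus $\tau=1$ if $\kappa=0$, and $0<\tau<1$ otherwise. We call $\Sigma$ {\em equicorrelated} if all its off-diagonal entries equal some $\rho=\rho_n\in(0,1)$.

\subsection{The case of negligible correlation}\label{sec:weak}
\begin{thm}\label{thm:weak}
Suppose that $\max_{i\ne j}|\Sigma_{ij}|\log p\to0$. Then $N$ converges in distribution to a Poisson variable, with mean $\lambda$ if $\kappa=0$ and mean $2\lambda$ if $\kappa\ge1$.
\end{thm}
The factor two appears because the inactive predictors are screened once against the response and once against the error. The hypothesis is a uniform version of Berman's condition~\cite{berman}. The next result shows that it cannot be relaxed to correlations of order $1/\log p$, however small the constant.

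\subsection{The case of correlation of order $1/\log p$}\label{sec:critical}
Let $\Sigma$ be equicorrelated with $2\rho\log p\to\theta\in(0,\infty)$. We first describe the mechanism informally. Call $\sqrt n\,\corr(\Resid(Y,S),X_j)$ the score of predictor $j$. Regressing on one noise variable with score near $-z$ raises all other scores by about $\rho z$. This multiplies the expected number of scores above $z$ by about $e^{\rho z^2}\approx e^\theta$. A batch of $m$ such variables multiplies it by about $e^{\theta m}$.

The following recursion makes this precise. Put $a=\frac\lambda2e^{-\theta/2}$, and let $F,F'$ be jointly normal, each $N(0,1)$, with correlation $\tau$. If $\kappa=0$, put $A'=B'=0$. If $\kappa\ge1$, let $A'$ and $B'$ be, given $(F,F')$, independent Poisson variables with means $ae^{\sqrt\theta F'}$ and $ae^{-\sqrt\theta F'}$. They count the false selections made together with the active set. Put
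\[
U=\sqrt\theta\,F+\theta\tau(B'-A').
\]
Let $\Pi^+$ and $\Pi^-$ be Poisson processes of rate one, independent of each other and of these variables. Starting from $A_0=B_0=0$, define $D_t=B_t-A_t$ and
\begin{equation}\label{eq:rec}
\begin{split}
A_{t+1}&=\Pi^+\Big(a\exp\big(U+\theta\max_{0\le s\le t}D_s\big)\Big),\\
B_{t+1}&=\Pi^-\Big(a\exp\big(-U-\theta\min_{0\le s\le t}D_s\big)\Big).
\end{split}
\end{equation}
Here $A_t$ and $B_t$ count the further false selections with positive and with negative scores. The total $M_t=A'+B'+A_t+B_t$ is nondecreasing, with limit $M_\infty\le\infty$. We say that the recursion {\em explodes} if $M_\infty=\infty$, and we write
\[
\psi=\psi(\lambda,\theta)=P(M_\infty=\infty),
\]
suppressing the dependence on $\tau$. Finally, $\log^*p$ is the number of logarithms needed to bring $p$ down to at most one.

\begin{thm}\label{thm:main}
Suppose that $\Sigma$ is equicorrelated and $2\rho\log p\to\theta\in(0,\infty)$. Then $0<\psi<1$, and the following hold.
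\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item $P(N=k)\to P(M_\infty=k)$ for every integer $k\ge0$.
\item $P(|N/p-1/2|<\epsilon)\to\psi$ for every $\epsilon\in(0,1/2)$.
\item Conditionally on $N>p/4$, the number of rounds is $\log^*p+O_P(1)$.
\end{enumerate}
\end{thm}
The limits in (a) and (b) add up to one, so all other output sizes have vanishing probability. Since $N/p\le1$, we obtain the following.
\begin{cor}\label{cor:mean}
Under the conditions of Theorem~\ref{thm:main}, $EN/p\to\psi/2>0$.
\end{cor}
The first round makes at most $\lambda+o(1)$ false selections on average, whereas the full algorithm makes a number of order $p$. This holds for every fixed $\alpha$, even when the response is pure noise.

\medskip
\noindent{\bf Remark}. The scale $1/\log p$ is classical for a single pass. At this scale Gaussian maxima have a mixed Gumbel limit (Mittal and Ylvisaker~\cite{my}), and exceedances form a Poisson process with lognormal intensity~\cite{llr}. The first step of (\ref{eq:rec}) is this known limit. The feedback through $D_t$ and its consequences are what we add.

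\subsection{Different threshold values}\label{sec:eight}
A screening threshold is often set low, so that $\lambda$ is large. The probability of the cascade then has a sharp transition. In the next theorem the limit $n\to\infty$ has already been taken.

\begin{thm}\label{thm:eight}
Keep $\tau$ fixed, and let $\lambda\to\infty$ and $\theta\to0$ with $\lambda\theta\to g\in(0,\infty)$. Then $\psi(\lambda,\theta)\to0$ if $g<8$, and $\psi(\lambda,\theta)\to1$ if $g>8$.
\end{thm}
In the original parameters the boundary is $\lambda\rho\log p=4$. The constant comes from the range $R_t$ of $D_0,\dots,D_t$. While this range grows, it approximately obeys $R_{t+1}=\frac g2(R_t-R_{t-1})$, and the characteristic roots of this recurrence are real exactly when $g\ge8$.

\subsection{The case of stronger correlation}\label{sec:fixed}
For larger $\rho$ the threshold is conservative, and false selections become rare. The over-correction still makes their mean large. Put
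\[
\gamma(\rho)=\frac{(1-\sqrt{1-\rho})^2}{\rho(1-\rho)}.
\]
\begin{thm}\label{thm:fixed}
Suppose that $\Sigma$ is equicorrelated.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item If $\rho\log p\to\infty$, then $P(N=0)\to1$.
\item If $\rho$ is fixed and $\gamma(\rho)<1$, then $EN\ge p^{1-\gamma(\rho)-o(1)}$.
\end{enumerate}
\end{thm}
The function $\gamma$ is increasing, with $\gamma(0.7)<1$ and $\gamma(0.05)<0.014$. For the design $\Sigma_3$ of~\cite{chh} we therefore have $EN\ge p^{0.98}$ for all large $n$.

\subsection{Admitting one predictor at a time}
The cascade depends on admitting a whole batch before refitting. For contrast we record the following bound. Its proof is the usual count of subsets behind a penalty of $2\log p$ per variable, as in Foster and George~\cite{fg}.

\begin{prop}\label{prop:one}
Let $\kappa=0$ and let $\Sigma$ be arbitrary. Consider any rule that refits after each admission, and admits a predictor only if its current score exceeds $z$ in absolute value. The number $N_1$ of predictors it selects satisfies $EN_1\le\max(1,12e\lambda)\log p+1$ for all large $n$.
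\end{prop}

\noindent{\bf Remark}. Limiting the batch has been proposed before, in the greedy screening of Fan, Feng and Song~\cite{ffs} and in the recent method of Kapetanios, Sarafidis and Ventouri~\cite{bmt}. Their main concern is inactive predictors that are correlated with active ones. Our setting contains no such predictors, so the theorems above give a separate reason for the same precaution.

\section{Concluding remarks}\label{sec:conclusion}
A threshold that controls one pass of screening need not control the iteration. Under our assumptions, the Basic Algorithm is stable when the correlations among noise variables are $o(1/\log p)$. At a common correlation of order $1/\log p$, it returns about half of them with positive limiting probability.

These results are asymptotic, and we report no simulations. The proof of Theorem~\ref{thm:main}(b) gives no useful rate, and we expect the convergence to be very slow. With $\alpha=0.5$, $\rho=0.05$ and $p=34000$, as in~\cite{chh}, we have $2\lambda\rho\log p\approx0.7$. This is far below $8$, so we expect cascades to be rare there, and the medians reported in that paper would not reveal them. We have not treated the bootstrap threshold, the Two-stage Algorithm of~\cite{chh}, unequal factor loadings, or the boundary case $g=8$.

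\section{Proofs}\label{sec:proof}
\subsection{Reduction to normal scores}
Write $\ell=\log p$ and $\delta_n=n^{-1/4}$. Let $P_H$ project onto the orthogonal complement $H$ of the constant vector and the active columns. Let $e$ and $e'$ be the unit vectors along $P_HY$ and along the centered $Y$. Put
\[
Z_j=\langle X_j,e\rangle,\qquad Z_j'=\langle X_j,e'\rangle\quad(j\in\cI),\qquad \tau_n=\langle e,e'\rangle .
\]
Realize the observations of $(\y,\x_\cA)$ as one infinite sequence. By the strong law of large numbers, almost surely $\tau_n\to\tau$ and the first round admits all of $\cA$ for large $n$. We condition on such a sequence. Unconditional statements then follow by dominated convergence or Fatou's lemma.

Under this conditioning $Z$ and $Z'$ are jointly normal, each is $N(0,\Sigma)$, and their cross-covariance is $\tau_n\Sigma$. If $\kappa=0$, then $Z=Z'$. By Mills' ratio, for each fixed $x$,
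\begin{equation}\label{eq:mills}
E\,\#\{j:|Z_j|>z+x/z\}\to\lambda e^{-x}.
\end{equation}
Hence $\max_j|Z_j|\le z+O_P(1/z)$, and with probability tending to one no $|Z_j|$ lies within any given $o_P(1/z)$ distance of $z+x/z$. The same holds for $Z'$.

\begin{lem}\label{lem:score}
Fix $c_0>0$. For large $n$, the following holds with probability at least $1-p^{-2}$. The first round admits $j\in\cI$ if $|Z_j'|>z+\delta_n$, and does not if $|Z_j'|<z-\delta_n$. Moreover, let $S\subset\cI$ be any set with $|S|\le n^{1/10}$ such that all eigenvalues of $\Sigma_{SS}$ are at least $c_0$. Then a round that starts from $\cA\cup S$ treats each $j\in\cI\setminus S$ by the same rule, with $Z_j'$ replaced by
\[
Z_j-\Sigma_{jS}\Sigma_{SS}^{-1}Z_S .
\]
\end{lem}
\begin{proof}
Put $\widehat\Sigma_{ij}=\langle P_HX_i,P_HX_j\rangle/n$, and let $n\widehat\sigma_j^2$ be the centered sum of squares of $X_j$. The first-round score is $Z_j'/\widehat\sigma_j$. The vector $\Resid(Y,\cA\cup S)$ is a positive multiple of the residual of $e$ on the vectors $P_HX_i$, $i\in S$. So the score of $j$ in a round starting from $\cA\cup S$ is
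\[
\frac{Z_j-\widehat\Sigma_{jS}\widehat\Sigma_{SS}^{-1}Z_S}
{\widehat\sigma_j\,\big(1-Z_S^\top\widehat\Sigma_{SS}^{-1}Z_S/n\big)^{1/2}} .
\]
By Bernstein's inequality and a union bound, there is a constant $C$ such that, with probability at least $1-p^{-2}$, for all $i,j\in\cI$,
\[
|\widehat\Sigma_{ij}-\Sigma_{ij}|+|\widehat\sigma_j-1|\le C\sqrt{\ell/n},\qquad |Z_j|+|Z_j'|\le C\sqrt\ell .
\]
Let $s=\max(1,|S|)$. On this event,
\[
\|\widehat\Sigma_{SS}^{-1}-\Sigma_{SS}^{-1}\|=O(s\sqrt{\ell/n}),\qquad
\|\widehat\Sigma_{jS}-\Sigma_{jS}\|=O(\sqrt{s\ell/n}).
\]
Also $\|\Sigma_{jS}\|\le\sqrt s$ and $\|Z_S\|=O(\sqrt{s\ell})$, and the denominator is $1+O(\sqrt{\ell/n})$. The score therefore differs from $Z_j-\Sigma_{jS}\Sigma_{SS}^{-1}Z_S$ by $O(s^2\ell/\sqrt n)=o(\delta_n)$, uniformly in $S$ and $j$. Finally, $c(p-\kappa-|S|)-z=O(s/p)=o(\delta_n)$.
\end{proof}

If $\Sigma$ is equicorrelated, the eigenvalues of $\Sigma_{SS}$ are at least $1-\rho$, and the correction does not depend on $j$:
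\begin{equation}\label{eq:h}
\Sigma_{jS}\Sigma_{SS}^{-1}Z_S=h(S):=\frac{\rho}{1-\rho+\rho|S|}\sum_{i\in S}Z_i .
\end{equation}
In that case we may also write
\[
Z_j=\sqrt\rho\,F_n+\sqrt{1-\rho}\,W_j,\qquad Z_j'=\sqrt\rho\,F_n'+\sqrt{1-\rho}\,W_j',
\]
where $(F_n,F_n')$ and the $(W_j,W_j')$ are independent normal pairs with standard marginals and correlation $\tau_n$.

\subsection{Proof of Theorem~\ref{thm:weak}}
Let $\mu=\max_{i\ne j}|\Sigma_{ij}|$ and $S^*=\{j\in\cI:\max(|Z_j|,|Z_j'|)>z\}$. If $\kappa\ge1$, considering $Z_j\pm Z_j'$ gives
\begin{equation}\label{eq:both}
P(|Z_j|>z-1,\ |Z_j'|>z-1)\le p^{-2/(1+\tau)+o(1)}=o(1/p).
\end{equation}
So $pP(j\in S^*)\to\lambda'$, where $\lambda'=\lambda$ if $\kappa=0$ and $\lambda'=2\lambda$ otherwise.

Fix $k$ and take any $k$ distinct indices. Compare the joint density of their pairs $(Z_j,Z_j')$ with the density of $k$ independent such pairs, using $Z_j$ alone if $\kappa=0$. On a ball of radius $Cz$ the ratio is $\exp(O(\mu z^2))=1+o(1)$, uniformly in the indices. For large $C$, the complement of the ball has probability $o(p^{-k})$ under both laws. Thus the $k$th factorial moment of $|S^*|$ tends to $(\lambda')^k$, and $|S^*|$ is asymptotically Poisson with mean $\lambda'$.

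In particular $|S^*|=O_P(1)$. Uniformly over $S\subset S^*$ and $j\notin S$, it follows that $\Sigma_{jS}\Sigma_{SS}^{-1}Z_S=O_P(\mu z)=o_P(1/z)$. Now apply Lemma~\ref{lem:score} and (\ref{eq:mills}). With probability tending to one, the first round admits $\cA\cup\{j:|Z_j'|>z\}$, the second admits the rest of $S^*$, and nothing more is admitted. So $P(N=|S^*|)\to1$. \qed

\subsection{Properties of the recursion}\label{sec:recursion}
Let $\cF_t$ be generated by $F,F',A',B'$ and $(A_s,B_s)_{s\le t}$. Put
\[
R_t=\max_{s\le t}D_s-\min_{s\le t}D_s,\qquad \Delta_t=R_t-R_{t-1},\qquad \xi_t=M_t-M_{t-1}.
\]
Let $t\ge1$. If $\Delta_t=0$, the arguments in (\ref{eq:rec}) do not change, and the recursion is constant from time $t$ on. So it explodes if and only if $R_t$ is strictly increasing forever.

If $\Delta_t>0$, then $D_t$ is a new maximum or minimum. Only one argument in (\ref{eq:rec}) increases, and the new points move $D$ back from that end of its range. In both cases,
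\begin{equation}\label{eq:range}
D_{t+1}=D_t-\xi_{t+1}\sgn D_t,\qquad R_{t+1}=\max(R_t,\xi_{t+1}).
\end{equation}
Given $U$, the arguments of $\Pi^\pm$ increase through fixed discrete sets. By independence of increments, $\xi_{t+1}$ is Poisson given $\cF_t$, with mean
\[
\Lambda_{t+1}=ae^{U\sgn D_t}\big(e^{\theta|D_t|}-e^{\theta(|D_t|-\Delta_t)}\big).
\]
Since $\Delta_t\le|D_t|\le R_t$,
\begin{equation}\label{eq:Lambda}
ae^{-|U|}(e^{\theta\Delta_t}-1)\le\Lambda_{t+1}\le a\theta\Delta_t\,e^{|U|+\theta R_t}.
\end{equation}
We shall also use the fact that every atom of a Poisson law with mean $\Lambda$ has mass at most $\Lambda^{-1/2}$.

\begin{lem}\label{lem:double}
Let $\epsilon>0$. On the event that $R_1\ge1$ and
\begin{equation}\label{eq:gain}
ae^{-|U|}(e^{\theta x/2}-1)\ge(2+\epsilon)x\quad\text{for all }x\ge R_1,
\end{equation}
we have $P(M_\infty=\infty\mid\cF_1)\ge1-2(2+\epsilon)/(\epsilon^2R_1)$. Moreover, $0<\psi<1$.
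\end{lem}
\begin{proof}
Suppose $R_t\ge2R_{t-1}$, as is true for $t=1$. Then $\Delta_t\ge R_t/2$, so $\Lambda_{t+1}\ge(2+\epsilon)R_t$ by (\ref{eq:Lambda}) and (\ref{eq:gain}). Chebyshev's inequality gives
\[
P(R_{t+1}<2R_t\mid\cF_t)\le\frac{\Lambda_{t+1}}{(\Lambda_{t+1}-2R_t)^2}\le\frac{2+\epsilon}{\epsilon^2R_t}.
\]
Until doubling first fails we have $R_t\ge2^{t-1}R_1$. Summing over $t$ proves the bound.

Given $U$, condition (\ref{eq:gain}) holds once $R_1$ is large enough, and $R_1=|A_1-B_1|$ has unbounded support. Hence $\psi>0$. Also $\psi\le1-P(A_1=B_1=0)<1$.
\end{proof}

An exploding recursion grows like a tower of exponentials. The next lemma says that it rarely passes close to a tower specified in advance. Let $\cT(x)$ be the set of positive terms of the finite sequence $x,\log x,\log\log x,\dots$.

\begin{lem}\label{lem:tower}
Almost surely on $\{M_\infty=\infty\}$, we have $|D_t|/M_t\to1$. Moreover, for every $C>0$,
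\[
\lim_{t\to\infty}\ \sup_{x>1}P\big(M_\infty=\infty,\ \dist(\log M_t,\cT(x))\le C\big)=0 .
\]
\end{lem}
\begin{proof}
Work on $\{M_\infty=\infty\}$. If $A_t$ were bounded, then $D_t$ would be bounded below, and $B_t$ would be bounded by (\ref{eq:rec}). The converse is symmetric, so both tend to infinity. By the strong law for $\Pi^\pm$,
\[
\log(A_t/B_t)=2U+\theta k_t+o(1)\quad\text{for some integers }k_t .
\]
The variable $U$ has a density, so $2U\notin\theta\mathbb Z$ almost surely. Hence $A_t/B_t$ stays away from one, and $\liminf|D_t|/M_t>0$.

Each $D_t$ is a new maximum or minimum. The count that increases at time $t+1$ is therefore exponentially large in $|D_t|$, while the other is at most $M_t=O(|D_t|)$. It follows that
\begin{equation}\label{eq:exact}
M_{t+1}\sim\xi_{t+1}\sim\Lambda_{t+1}\sim|D_{t+1}|\sim a\exp(\theta|D_t|+U\sgn D_t).
\end{equation}
This proves the first claim.

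By (\ref{eq:range}), the signs of $D_t$ alternate and $|D_t|=\xi_t-|D_{t-1}|$ for $t\ge2$. So (\ref{eq:exact}) gives
\[
\log M_{t+1}=\theta\xi_t+V_{t-1}+o(1),\qquad \log M_{t+1}\sim\theta\Lambda_t\to\infty,
\]
where $V_{t-1}=\log a-\theta|D_{t-1}|-U\sgn D_{t-1}$. Both $V_{t-1}$ and $\Lambda_t$ are $\cF_{t-1}$-measurable.

Fix a large $L$. Outside an event that does not depend on $x$ and whose probability tends to zero, explosion together with $\dist(\log M_{t+1},\cT(x))\le C$ implies that $\Lambda_t\ge L$ and
\[
|\theta\xi_t+V_{t-1}-y|\le C+1\quad\text{for some }y\in\cT(x)\cap[\theta\Lambda_t/2,\,2\theta\Lambda_t].
\]
For large $L$ this intersection has at most one point, because successive terms of $\cT(x)$ are exponentially far apart. Given $\cF_{t-1}$, the display thus confines $\xi_t$ to at most $2(C+1)/\theta+1$ values. Each has conditional probability at most $L^{-1/2}$. Let $t\to\infty$ and then $L\to\infty$.
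\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Lemma~\ref{lem:double} gives $0<\psi<1$. By {\em step} $t$ we mean round $t$ if $\kappa=0$, and round $t+1$ if $\kappa\ge1$. Let $S_t$ be the set of inactive predictors selected by the end of step $t$, kept constant after the algorithm stops, and let $s_t=|S_t|$. In particular $S_0=\emptyset$ if $\kappa=0$. Put
\[
v_t=-z\,h(S_t),\qquad Q^\pm(x)=\#\{j\in\cI:\pm Z_j>z-x/z\}.
\]
Suppose the event of Lemma~\ref{lem:score} holds and $s_t\le n^{1/10}$. Then step $t+1$ admits the unselected indices counted by $Q^+(v_t)$ or $Q^-(-v_t)$, up to an error of $z\delta_n=o(1)$ in the arguments.

Given $F_n$, each $Q^\pm(x)$ is binomial. Uniformly for bounded $F_n$ and $|x|\le3\theta\ell^{1/3}$,
\[
\frac{(z-x/z\mp\sqrt\rho F_n)^2}{1-\rho}=z^2+\theta-2x\mp2\sqrt\theta F_n+o(1).
\]
By Mills' ratio, in the same range,
\begin{equation}\label{eq:mean}
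E\big(Q^\pm(x)\mid F_n\big)=(1+o(1))\,a\exp(x\pm\sqrt\theta F_n).
\end{equation}

\medskip
\noindent{\bf The first steps.} Let $A_n'$ and $B_n'$ count the members of $S_0$ with $Z_j'>0$ and $Z_j'<0$. Let $A_{n,t}$ and $B_{n,t}$ count the members of $S_t\setminus S_0$ with $Z_j>0$ and $Z_j<0$. We claim that, for every fixed $T$,
\begin{equation}\label{eq:conv}
\big(A_n',B_n',(A_{n,t},B_{n,t})_{t\le T}\big)\ \to\ \big(A',B',(A_t,B_t)_{t\le T}\big)
\end{equation}
in distribution. As the vectors have integer entries, this is also convergence in total variation.

Given $(F_n,F_n')$, the pairs $(Z_j,Z_j')$ are IID. Formula (\ref{eq:mean}) has its analogue for $Z'$. If $\kappa\ge1$, the bound (\ref{eq:both}) also holds conditionally on bounded $(F_n,F_n')$. The Poisson limit for multinomial counts now shows that $(F_n,F_n',A_n',B_n')$ and the processes $Q^\pm(x)$ converge jointly, in finite-dimensional distributions, to $(F,F',A',B')$ and $\Pi^\pm(ae^{x\pm\sqrt\theta F})$.

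The vector $Z-\tau_nZ'$ is independent of $Z'$. So each $j\in S_0$ has $Z_j=\tau_nz\sgn Z_j'+O_P(1)$. With probability tending to one, no such $j$ is counted by $Q^\pm(x)$ for bounded $x$. Induction on $t$, using (\ref{eq:h}) and $\rho z^2\to\theta$, now shows that $s_t=O_P(1)$, that $|Z_j|=z+O_P(1/z)$ on $S_t\setminus S_0$, and that
\[
v_t=\theta\tau(B_n'-A_n')+\theta(B_{n,t}-A_{n,t})+o_P(1).
\]
The main term is tight and takes values in a fixed countable set, with all but arbitrarily little of its mass on a finite subset. By (\ref{eq:mills}), with probability tending to one the $o_P(1)$ errors change none of the counts. Thus $A_{n,t+1}=Q^+(\max_{s\le t}v_s)$ and $B_{n,t+1}=Q^-(-\min_{s\le t}v_s)$, with each $v_s$ replaced by its main term. These equations converge to (\ref{eq:rec}), which proves (\ref{eq:conv}).

Both the algorithm and the recursion stop at the first step $t\ge1$ that adds nothing. So $N=k$ if and only if $s_{k+1}=k$, and likewise for $M$. Part (a) follows.

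\medskip
\noindent{\bf A regular event.} Fix $\eta>0$. There is an integer $K$ such that, for large $n$, the following event $E_n$ has probability at least $1-\eta$: the conclusion of Lemma~\ref{lem:score} holds, $\max_j|Z_j|\le z+K/z$, and
\begin{equation}\label{eq:regular}
e^{x-K}\le Q^\pm(x)\le e^{x+K}\quad\text{for }K\le x\le2\theta\ell^{1/3}.
\end{equation}
The bound on the maximum comes from (\ref{eq:mills}). For (\ref{eq:regular}), restrict to $|F_n|\le\sqrt K$. By (\ref{eq:mean}) and Chebyshev's inequality, $Q^\pm(k)$ is within a factor two of its conditional mean for all integers $k\in[K,3\theta\ell^{1/3}]$, except with probability $\sum_{k\ge K}O(e^{\sqrt{\theta K}-k})$. For large $K$, monotonicity of $Q^\pm$ then gives (\ref{eq:regular}).

\medskip
\noindent{\bf Growth.} Call $S\subset\cI$ {\em one-sided} if $|\sum_{i\in S}Z_i|\ge\frac34z|S|$. We show that there is a constant $s_*$, depending on $K$ and $\theta$, with the following property for large $n$. On $E_n$, if $S_t$ is one-sided and $s_*\le s_t\le\ell^{1/3}$, then $S_{t+1}$ is one-sided, and
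\begin{gather}
10s_t\le e^{\theta s_t/2}\le s_{t+1}\le e^{2\theta s_t},\label{eq:grow}\\
\Big|\frac1{s_{t+1}}\sum_{i\in S_{t+1}}Z_i\Big|=z+O(\ell^{-1/6})+O(zs_t/s_{t+1}).\label{eq:avg}
\end{gather}

By symmetry suppose that $\sum_{i\in S_t}Z_i<0$. Since $\rho s_t\to0$ uniformly, (\ref{eq:h}) gives $0.7\theta s_t\le v_t\le1.1\theta s_t$. For large $s_*$ we have $v_t>K+1$, so no index with $Z_j<0$ is admitted. Therefore
\[
Q^+(v_t-1)\le s_{t+1}\le s_t+Q^+(v_t+1),
\]
and (\ref{eq:regular}) gives (\ref{eq:grow}) if $s_*$ is large. Each new index has $z-(v_t+1)/z\le Z_j\le z+K/z$, so $Z_j=z+O(\ell^{-1/6})$. Each old index has $|Z_i|\le z+K/z$. This proves (\ref{eq:avg}). The old indices make up at most a tenth of $S_{t+1}$, so the average is at least $0.8z-o(1)$, and $S_{t+1}$ is one-sided.

\medskip
\noindent{\bf The sizes skip the interval $(\ell^{1/3},\ell^3]$.} Put $C_0=|\log\theta|+\log2$ and $C_1=C_0+\log3$. Enlarge $s_*$ so that $\log s_*\ge2C_1$. By Lemma~\ref{lem:tower} we can fix $T$ such that, for every $p$, the event
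\[
M_T\ge s_*,\qquad |D_T|-A'-B'\ge0.8M_T,\qquad \dist(\log M_T,\cT(p))>C_1
\]
has probability at least $\psi-\eta$. Apply (\ref{eq:conv}) in total variation, and recall that $|Z_j|=z+O_P(1/z)$ on $S_T\setminus S_0$. With probability at least $\psi-2\eta-o(1)$, we find that $E_n$ holds, $S_T$ is one-sided, $s_*\le s_T\le\ell^{1/3}$, and
\begin{equation}\label{eq:miss}
\dist(\log s_T,\cT(p))>C_1 .
\end{equation}
Call this event $G_n$, and work on it.

Let $t^*$ be the first $t$ with $s_t>\ell^{1/3}$. It is finite by (\ref{eq:grow}). Put $b_t=\log s_t$. For $T\le t<t^*$, (\ref{eq:grow}) gives $|\log b_{t+1}-b_t|\le C_0$. Since $b_{t+1}\ge2C_1$, it follows that
\begin{equation}\label{eq:back}
|y-b_{t+1}|\le C_1\quad\Longrightarrow\quad|\log y-b_t|\le C_0+\log2\le C_1 .
\end{equation}
Suppose $s_{t^*}\le\ell^3$. Then $|\log\log\ell-\log b_{t^*}|\le\log3$, and so $|\log\log\ell-b_{t^*-1}|\le C_1$. As $\log\log\ell\in\cT(p)$, repeated use of (\ref{eq:back}) yields a point of $\cT(p)$ within $C_1$ of $b_T$. This contradicts (\ref{eq:miss}). Hence, for large $n$,
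\[
\ell^3<s_{t^*}\le\exp(2\theta\ell^{1/3})\le n^{1/10}.
\]

\medskip
\noindent{\bf The last round.} We have $s_{t^*-1}/s_{t^*}\le\ell^{-8/3}$ and $1/(\rho s_{t^*})=O(\ell^{-2})$. So (\ref{eq:h}) and (\ref{eq:avg}) give
\[
|h(S_{t^*})|=z+O(\ell^{-1/6}).
\]
Suppose $h(S_{t^*})>0$; the other case is symmetric. Lemma~\ref{lem:score} still applies, and no $Z_j$ is near $2z$. The next round therefore admits the unselected indices with $Z_j<0$, up to an error $O(\ell^{-1/6})$ in this cutoff.

Since $\sqrt\rho F_n\to0$ in probability, the empirical CDF of the $Z_j$ converges uniformly to $\Phi$ in probability. Thus $s_{t^*+1}=(1/2+o_P(1))p$, which exceeds $n$ with probability tending to one. Any $n-1$ centered inactive columns are almost surely linearly independent. The residual is then zero, and the algorithm stops.

As $\eta$ is arbitrary, $\liminf P(|N/p-1/2|<\epsilon)\ge\psi$. Part (a) gives the matching upper bound, because $\sum_kP(M_\infty=k)=1-\psi$. This proves (b).

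For (c), apply (\ref{eq:back}) starting from $y=b_{t^*}$. Taking $t^*-T$ logarithms brings $b_{t^*}$ within $C_1$ of $b_T$, and every number on the way exceeds one. Since $b_T=O_P(1)$, we get $\log^*b_{t^*}=t^*-T+O_P(1)$ on $G_n$. Also $\frac13\log\log p\le b_{t^*}\le p$, so $\log^*b_{t^*}=\log^*p+O(1)$. Finally, by (a) and (b), the event $\{N>p/4\}\setminus G_n$ has probability at most $2\eta+o(1)$. This proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:eight}}
Put $G=g/2$, so that $a\to\infty$ and $a\theta\to G$. All convergence of random variables below is in probability. If $A$ and $B$ are independent Poisson variables with means $ae^{u}$ and $ae^{-u}$, then
\[
\theta E|A-B|\le2a\theta\sinh|u|+\theta\sqrt{2a\cosh u},
\]
which tends to zero if $u\to0$. Applied conditionally to $(A',B')$ when $\kappa\ge1$, this shows that $U\to0$; for $\kappa=0$ that is immediate. Applied to $(A_1,B_1)$, it then gives $\theta R_1\to0$. The bound on Poisson atoms gives $R_1\to\infty$.

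Suppose $G>4$, and choose $\epsilon>0$ with $2+\epsilon<G/2$. The left side of (\ref{eq:gain}) is at least $a\theta e^{-|U|}x/2$. So (\ref{eq:gain}) holds with probability tending to one, and Lemma~\ref{lem:double} gives $\psi\to1$.

Suppose $G<4$. Define $r_0=0$, $r_1=1$ and
\[
r_{t+1}=\max\{r_t,\ G(r_t-r_{t-1})\}.
\]
We claim that $R_t/R_1\to r_t$ for each $t$. If this holds up to time $t$, then $\theta R_t\to0$, and (\ref{eq:Lambda}) gives $\Lambda_{t+1}/R_1\to G(r_t-r_{t-1})$. The conditional variance of $\xi_{t+1}/R_1$ is $\Lambda_{t+1}/R_1^2\to0$. Hence
\begin{equation}\label{eq:xi}
\xi_{t+1}/R_1\to G(r_t-r_{t-1}),
\end{equation}
and (\ref{eq:range}) completes the induction.

If $r_t$ were strictly increasing forever, the ratios $y_t=r_t/r_{t-1}>1$, $t\ge2$, would satisfy
\[
y_{t+1}=G-G/y_t\le y_t-(2\sqrt G-G).
\]
This is impossible, because $2\sqrt G>G$. So $r_t=r_{t-1}$ for some $t\ge2$. By (\ref{eq:xi}), with probability tending to one $\xi_{t+1}<R_1\le R_t$. Then $\Delta_{t+1}=0$ and the recursion stops. Thus $\psi\to0$. \qed

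\subsection{Proof of Theorem~\ref{thm:fixed}}
For (a), use $\max_j|W_j|\le z+O_P(1/z)$ and $\sqrt{1-\rho}\le1-\rho/2$ to get
\[
z\big(\max_j|Z_j|-z\big)\le z\sqrt\rho\,|F_n|-\rho z^2/2+O_P(1)\to-\infty
\]
in probability. The same holds for $Z'$. By Lemma~\ref{lem:score} with $S=\emptyset$, the algorithm returns $\cA$ with probability tending to one.

For (b), put $q=\sqrt{1-\rho}$. For $w\in(0,1)$ put $u=1-qw$. Take $w$ so close to one that
\[
1-w^2<\frac1{10d},\qquad \frac{u^2}{\rho}+\frac{u^2}{q^2}<1,\qquad\text{and }\ \tau u+q<1\ \text{ if }\kappa\ge1 .
\]
This is possible because, as $w\to1$, $u\to1-q$ and the middle expression tends to $\gamma(\rho)$. The event $\{uz\le\sqrt\rho F_n\le uz+1\}$ has probability $p^{-u^2/\rho+o(1)}$, which is much larger than $p^{-2}$. Condition on it. The conclusion of Lemma~\ref{lem:score} and the statements below then hold with conditional probability tending to one.

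If $\kappa\ge1$, then $\sqrt\rho F_n'=(\tau u+o_P(1))z$. So $\max_j|Z_j'|\le(\tau u+q+o_P(1))z$, and the first round admits exactly $\cA$. For any $\kappa$, consider the round that starts from $\cA$. We have $Z_j=uz+qW_j+O(1)$, so no score is near or below $-z$. This round admits the set $S$ of indices with $W_j>wz+O(1)$. Its size is $p^{1-w^2+o(1)}\le n^{1/10}$.

Every $i\in S$ has $Z_i\ge z-\delta_n$, so (\ref{eq:h}) gives $h(S)\ge z-1/2$. The following round therefore admits every $j$ with $Z_j<-1$, that is, with $W_j<-uz/q-O(1)$. There are $p^{1-u^2/q^2+o(1)}$ such indices. Hence
\[
EN\ge p^{1-u^2/\rho-u^2/q^2+o(1)} .
\]
Letting $w\to1$ proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:one}}
In this proof we condition on the predictors instead of the response. Put $m=n-1$ and $r=\lceil\max(1,12e\lambda)\ell\rceil$. Each admission multiplies the residual sum of squares by at most $1-z^2/n$. If $N_1\ge r$, some $r$ linearly independent centered columns therefore leave unexplained a fraction at most $x=(1-z^2/n)^r$ of the total sum of squares.

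For a given set of columns, this fraction $L$ is the squared length of the projection of a uniform unit vector in $\mathbb R^m$ onto a subspace of dimension $m-r$. By Lemma~2.2 of Dasgupta and Gupta~\cite{dg}, for $x<1-r/m$,
\[
P(L\le x)\le\Big(\frac{mx}{m-r}\Big)^{(m-r)/2}\Big(\frac{m(1-x)}{r}\Big)^{r/2}.
\]
We have $1-rz^2/n\le x\le e^{-rz^2/n}$ and $rz^2/n\to0$. So the bound applies for large $n$, and it is at most $\{(1+o(1))\sqrt e\,ze^{-z^2/2}\}^r$. There are at most $(ep/r)^r$ sets, and $pze^{-z^2/2}\sim\sqrt{2\pi}\,\lambda\ell$. Since $e^{3/2}\sqrt{2\pi}<12$, for large $n$,
\[
P(N_1\ge r)\le(12\lambda\ell/r)^r\le e^{-r}\le1/p .
\]
Therefore $EN_1\le r-1+pP(N_1\ge r)\le r$. \qed

\end{document}
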